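# Memoryless Symmetric Rank One Methods with Armijo Backtracking Can Need Order $\kappa^2$ Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Leong and Hassan use optimal scaling to obtain two positive-definite memoryless symmetric rank one (SR1) matrices, a direct one and an inverse one. They prove $R$-linear convergence under Wolfe line searches. We find the worst-case rate of both matrices when the Wolfe search is replaced by Armijo backtracking from the unit step with a fixed reduction factor. On uniformly convex functions with large condition number $\kappa$, the convergence factor is $1-\Theta(\kappa^{-2})$. This holds in every dimension $n\ge4$, and for the direct matrix also when $n=3$. The upper bound is routine; the main result is a matching $C^\infty$ example. The same bounds hold for the scaled memoryless BFGS method when $n\ge4$. No lower bound is claimed for Wolfe steps.

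**Key words:** *unconstrained optimization, symmetric rank one method, memoryless method, optimal scaling, backtracking, lower bound*

**Mathematics Subject Classification:** *65K10, 90C25, 90C53, 90C60*

## 1 Introduction

We study the problem

$$\min f(x),\qquad x\in R^n, \tag{1.1}$$

where the eigenvalues of the Hessian of $f$ lie in $[M_1,M_2]\subset(0,\infty)$. Put $\kappa=M_2/M_1$, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. A memoryless quasi-Newton method generates

$$x_{k+1}=x_k+\lambda_kd_k,\qquad d_0=-g_0,\qquad d_k=-H(s_{k-1},y_{k-1})g_k. \tag{1.2}$$

Fix $0<\omega<1$ and $0<\beta_1\le1/2$. Armijo backtracking [1] takes for $\lambda_k$ the first of $1,\omega,\omega^2,\dots$ that satisfies

$$f(x_k+\lambda d_k)\le f(x_k)+\beta_1\lambda g_k^Td_k. \tag{1.3}$$

A Wolfe search combines (1.3) with a curvature condition, which secures $s_k^Ty_k>0$. In our setting that inequality is automatic, so backtracking is a natural alternative, and it needs no gradients at trial points.

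Leong and Hassan [8] take for $H$ an SR1 update of a multiple of the identity. The multiple is optimal for the $\sigma$ measure of conditioning studied by Wolkowicz [16]; see also Osborne and Sun [13]. They analyse a direct matrix, implement an inverse matrix, and compare the latter with the scaled memoryless BFGS matrix of Liu and Nocedal [9]. Their Theorem 3.3 gives $f(x_k)-f^*\le r^k(f(x_0)-f^*)$ for Wolfe steps, with an unspecified $r<1$. Its proof rests on eigenvalue bounds and a sufficient decrease estimate, and backtracking supplies such an estimate too. We ask how good a rate optimal scaling can then guarantee.

For all three matrices the answer is $r=1-\Theta(\kappa^{-2})$ as $\kappa\to\infty$, provided $n\ge4$. For the direct matrix $n\ge3$ suffices. Deleting the rank one term from the inverse matrix would give a gradient method that needs only $O(\kappa)$ iterations per digit. Thus, under backtracking, the optimally scaled correction costs a full factor $\kappa$ in the worst case.

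The closest work we know is that of Das Gupta et al. [4] on nonlinear conjugate gradient methods with exact line searches. They prove a bound of order $\kappa^2$ for the Polak–Ribière–Polyak method, and compute examples on which it is slower than steepest descent over a few iterations. Yang and Yuan [17] find the sharp rate of the Barzilai–Borwein method on quadratics. Ding et al. [6] give a sharp best-gradient bound for full BFGS on convex functions. Memoryless BFGS can fail on nonsmooth functions [2] and on nonconvex ones [5].

For the three methods considered here on uniformly convex functions, we know of no published lower bound beyond the general high-dimensional one of order $\sqrt\kappa$ [11]. Our construction borrows the idea of designing an orbit with a symmetry first and fitting a function to it afterwards [3, 7, 10, 14]. The fitting uses the interpolation inequalities of Taylor, Hendrickx and Glineur [15].

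Section 2 describes the matrices and their limits when $s$ and $y$ become orthogonal. Section 3 proves the upper bound. Section 4 constructs the example, and Section 5 concludes.

## 2 Optimal Scaling and Its Ill-Conditioned Limit

Let $b=s^Ty>0$, let $\theta$ be the angle between $s$ and $y$, and put

$$\gamma_\pm=\frac{s^Ts}{b}(1\pm\sin\theta),\qquad\text{so that}\qquad \gamma_-=\frac{b}{(1+\sin\theta)\,y^Ty}. \tag{2.1}$$

With $V=I-ys^T/b$, the inverse SR1, direct SR1 and BFGS matrices are

$$H^I(s,y)=\gamma_-I+\frac{(s-\gamma_-y)(s-\gamma_-y)^T}{y^T(s-\gamma_-y)},\qquad H^D(s,y)=H^I(y,s)^{-1},$$

$$H^B(s,y)=\frac{b}{y^Ty}V^TV+\frac{ss^T}{b}.$$

If $\theta=0$, all three are taken to be $\gamma_-I$. The matrix $H^I$ is (2.7) of [8], and $H^D$ is the inverse of (2.4) of [8]. The number defined by (2.3) of [8] equals $1/\gamma_+$, so it must be read as the coefficient of the identity in (2.4) there.

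From now on $H$ denotes any one of the three matrices. It satisfies $H(s,y)y=s$ and

$$H(c_1Us,c_2Uy)=(c_1/c_2)\,UH(s,y)U^T\qquad(c_1,c_2>0,\ U\text{ orthogonal}). \tag{2.2}$$

The following spectral facts are essentially known [12, 16].

**Lemma 2.1.** *The extreme eigenvalues of $H$ are $\gamma_\pm$. If $\theta>0$, the plane spanned by $s,y$ contains an eigenvector for each of them. The components of $s$ and $y$ along these eigenvectors satisfy $s_+^Ty_+=s_-^Ty_-=b/2$.*

*Proof.* Let $\theta>0$. The plane is invariant. On its orthogonal complement, $H^I,H^D,H^B$ act as $\gamma_-$, $\gamma_+$ and $b/y^Ty\in[\gamma_-,\gamma_+]$, respectively.

For $u=s-\gamma_-y$ we have $u^Ts=s^Ts\sin\theta$ and $u^Ty=b\sin\theta/(1+\sin\theta)$. Hence $H^Iu=(u^Ts/u^Ty)u=\gamma_+u$. This gives the spectrum of $H^I$ and, on exchanging $s$ and $y$, that of $H^D$. On the plane, $H^B$ has trace $2s^Ts/b=\gamma_++\gamma_-$. A symmetric map of the plane that sends $y$ to $s$ is determined by its trace, so the three restrictions coincide.

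Finally, $\gamma_+s_+^Ty_++\gamma_-s_-^Ty_-=s^Ts=(\gamma_++\gamma_-)b/2$, which gives the last claim. □

Let $P$ and $Q=I-P$ be orthogonal projectors. We require $\operatorname{rank}P=1$ for $H^I$ and $H^B$, and $\operatorname{rank}Q=1$ for $H^D$. Define

$$T=P+\varepsilon Q,\qquad K_\varepsilon(s,y)=T^{-1}H(Ts,T^{-1}y)T^{-1},$$

and let $\mathcal D=\{(s,y): s^Ty>0,\ Ps\ne0,\ Qy\ne0\}$.

**Lemma 2.2.** *As a function of $(\varepsilon,s,y)$, the matrix $K_\varepsilon$ extends smoothly to a neighbourhood of $\{0\}\times\mathcal D$, and $K_0$ is positive definite. With $\Gamma=b/(2\|Qy\|^2)$ and $\Sigma=b/(2\|Ps\|^2)$,*

$$\begin{aligned}
K_0^I&=\Gamma Q+2uu^T/b, & u&=s-\Gamma Qy,\\
(K_0^D)^{-1}&=\Sigma P+2u'u'^T/b, & u'&=y-\Sigma Ps,\\
K_0^B&=2\Gamma V^TQV+ss^T/b.
\end{aligned}\tag{2.3}$$

*Proof.* For the pair $(Ts,T^{-1}y)$,

$$\cos^2\theta=\frac{\varepsilon^2b^2}{(\|Ps\|^2+\varepsilon^2\|Qs\|^2)(\|Qy\|^2+\varepsilon^2\|Py\|^2)}.$$

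Thus $\sin\theta$, $\gamma_-/\varepsilon^2$ and $1/\gamma_+$ are smooth at $\varepsilon=0$, with values $1$, $\Gamma$ and $\Sigma$. Both SR1 denominators tend to $b/2$. Substituting $\varepsilon^2T^{-2}=Q+\varepsilon^2P$ and $T^2=P+\varepsilon^2Q$ gives (2.3).

The right sides of (2.3) are positive semidefinite. A null vector $x$ of $K_0^I$ or $K_0^B$ satisfies $Qx=0$ and $s^Tx=0$. It vanishes because $Ps$ spans the range of $P$. The direct case is dual. □

Fix $e\ne0$ with $Pe=0$, to play the role of the gradient, and put $F(s,y)=-K_0(s,y)e$. We say that $y$ *steers $s$ to $d$* if $(s,y)\in\mathcal D$, $F(s,y)=d$, and $\partial_yF(s,y)$ is invertible. The next lemma allows us both to adjust a direction and to turn it around.

**Lemma 2.3.** *(a) If $e^Ts<0$ and $Ps\ne0$, then $-e$ steers $s$ to $s$.*

*(b) Let $e^Th=0$ and $Ph\ne0$, and put $\bar e=e/\|e\|^2$ and $\bar h=Ph/\|Ph\|^2$. Then $\frac25\bar h-e$ steers $5h-\bar e$ to $-\frac53(h+\bar e)$.*

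*Proof.* (a) Evaluate the identity $K_0(s,y)y=s$ and its $y$-derivative at $y=-e$. This gives $F=s$ and $\partial_yF=-K_0$.

(b) Let $s=5h-\bar e$ and $y=\beta(t\bar h/5-e)$, with $\beta,t>0$. Each formula in (2.3) yields

$$F(s,y)=-\frac{5(t-1)h+(1+t^2)\bar e}{\beta(1+t)}.$$

At $(\beta,t)=(1,2)$ this is the asserted value. Since $(t-1)/(1+t^2)$ has nonzero derivative at $t=2$, the map $\partial_yF$ is injective on $\operatorname{span}\{\bar h,e\}$. It remains to show that every $\dot y$ in its kernel lies in this plane.

For $H^I$ and $H^B$, (2.3) gives $K_0e=c_1s+c_2e+c_3Qy$. The $c_i$ are smooth scalar functions of $y$, and $c_3\ne0$ at our point, where $Qy=-e$. Differentiate along $\dot y$. The $P$-component gives $\dot c_1=0$, and then the $Q$-component gives $Q\dot y\in\operatorname{span}\{e\}$. Also $P\dot y\in\operatorname{span}\{\bar h\}$, since $\operatorname{rank}P=1$.

For $H^D$, put $d=K_0e$. Then $e=\Sigma Pd+c_4u'$ with a smooth scalar $c_4\ne0$, so $Py=\Sigma Ps-(\Sigma/c_4)Pd$. If $\dot d=0$, then $P\dot y\in\operatorname{span}\{Ps,Pd\}=\operatorname{span}\{\bar h\}$. Also $Q\dot y\in\operatorname{span}\{e\}$, since $\operatorname{rank}Q=1$. □

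## 3 Convergence under Backtracking

**Assumption 3.1.** The function $f$ is twice continuously differentiable and $M_1I\preceq\nabla^2f\preceq M_2I$ on $R^n$, where $M_1>0$ and $M_2/M_1=\kappa$. Its minimum value is $f^*$.

**Theorem 3.2.** *Under Assumption 3.1, method (1.2) with backtracking satisfies, for $k\ge1$ with $g_k\ne0$,*

$$f(x_{k+1})-f^*\le(1-\omega\beta_1\kappa^{-2})(f(x_k)-f^*),\qquad\lambda_k\ge\omega/(2\kappa).$$

*Proof.* The preceding pair satisfies $b\ge M_1s^Ts$ and $b\ge y^Ty/M_2$. Hence $\cos^2\theta\ge1/\kappa$, $\gamma_-\ge1/(2M_2)$ and $\gamma_+\le2/M_1$. By Lemma 2.1 and the Kantorovich inequality,

$$\frac{|g_k^Td_k|}{\|g_k\|\|d_k\|}\ge\frac{2\sqrt{\gamma_+\gamma_-}}{\gamma_++\gamma_-}=\cos\theta.$$

If $\lambda_k=1$, then $f$ decreases by at least $\beta_1\|g_k\|^2/(2M_2)$. Otherwise $\lambda_k/\omega$ violates (1.3), so

$$\lambda_k\ge\frac{\omega|g_k^Td_k|}{M_2\|d_k\|^2}\ge\frac{\omega}{M_2\gamma_+},$$

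and $f$ decreases by at least $\omega\beta_1\|g_k\|^2/(\kappa M_2)$. Now use $\|g_k\|^2\ge2M_1(f(x_k)-f^*)$. □

For the direction $-\gamma_-g_k$, the same proof gives the factor $1-\omega\beta_1\kappa^{-1}$.

## 4 A Matching Example

In the example, the iterates bounce across a narrow channel while drifting slowly along a spiral. Each crossing is followed by a cluster of short steps towards the wall, which aim the next crossing. The condition number will be of order $\varepsilon^{-2}$, and the relative progress per crossing of order $\varepsilon^4$.

Case 1 refers to $H^I$ and $H^B$, and Case 2 to $H^D$. We use the following data.

| | Case 1 ($n=4$) | Case 2 ($n=3$) |
|---|---|---|
| $P$ | $\operatorname{diag}(1,0,0,0)$ | $\operatorname{diag}(1,0,1)$ |
| $A$ | $\operatorname{diag}(\varepsilon^2,1,1,\varepsilon^2)$ | $\varepsilon^2I$ |
| $a$ | $(\varepsilon,1,0,\varepsilon^{-2})$ | $(\varepsilon,\varepsilon^{-2},0)$ |
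| $\varphi$ | $\varepsilon^2$ | $\varepsilon^3$ |
| $e$ | $(0,1,0,1)$ | $(0,1,0)$ |
| $v^\pm$ | $(\pm2,0,1,-1)$ | $(\pm2,-1,1)$ |
| $y^+$ | $(2,0,1,0)$ | $(2,0,1)$ |

Let $R$ change the sign of coordinate 1 and rotate coordinates 2 and 3 counterclockwise through $\varphi$. Put $\rho=1-\varepsilon^4$ and $S=\rho R$, and note that $S$ commutes with $A$. Write $\|x\|_A^2=x^TAx$, and write $x^{(1)}$ for the first coordinate of $x$.

The parameters $\eta,\tau,\delta,\varepsilon^2$ will be positive integer powers of $\omega$, with $\varepsilon$ chosen last. Given vectors $p_1,\dots,p_N$ and $q_1=-e,q_2,\dots,q_N$, define

$$x_1=a,\qquad g_1=Aa,\qquad f_1=\tfrac12\|a\|_A^2,$$

$$s_i=\delta\varepsilon Tp_i,\qquad f_{i+1}=f_i+\tfrac12(g_i+g_{i+1})^Ts_i\qquad(1\le i\le N),$$

$$y_1=\eta\varepsilon^3T^{-1}q_1,\qquad y_i=\delta\varepsilon^3T^{-1}q_i\qquad(2\le i\le N).$$

The indices $1,\dots,N+1$ form *cluster $0$*. Extend the data to all integers by

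$$(x_{i+N+1},g_{i+N+1},f_{i+N+1})=(Sx_i,Sg_i,\rho^2f_i). \tag{4.1}$$

Cluster $m$ is the image of cluster $0$ under $S^m$. The steplengths have period $N+1$ and are given by

$$\lambda_1=\delta\varepsilon^2,\qquad\lambda_2=\eta\tau\varepsilon^2,\qquad\lambda_i=\delta\tau\varepsilon^2\ \ (3\le i\le N),\qquad\lambda_{N+1}=\varepsilon^2. \tag{4.2}$$

**Lemma 4.1.** *One can fix $\eta\le1/400$, $\tau<1-\omega$, $N$ and $\alpha>0$ so that, for all small $\delta$ and $\varepsilon$, there are vectors $p_i,q_i$ for which*

$$s_i=-\lambda_iH(s_{i-1},y_{i-1})g_i\qquad\text{for all } i. \tag{4.3}$$

*As $(\delta,\varepsilon)\to0$, these vectors tend to limits that satisfy*

$$p_i^{(1)}=\alpha\tau^{i-1},\qquad q_l^Tp_i>0\qquad(1\le i,l\le N). \tag{4.4}$$

*Proof.* Write $s_i=\varepsilon T\hat s_i$, $y_i=\varepsilon^3T^{-1}\hat y_i$ and $g_i=\varepsilon T^{-1}\hat g_i$. The following quantities extend smoothly to $\varepsilon=0$, with the limits shown:

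$$(\varepsilon T)^{-1}(a-S^{-1}a)\to v^+,\qquad(\varepsilon T)^{-1}(Sa-a)\to v^-,$$

$$\varepsilon^{-3}TA(a-S^{-1}a)\to y^+,\qquad\varepsilon^{-1}TAa\to e.$$

So do $T^{-1}S^{-1}T$ and $TS^{-1}T^{-1}$, which tend to the sign change of coordinate 1. Hence $\hat s_0,\hat y_0,\hat s_{N+1},\hat g_1,\dots,\hat g_{N+1}$ are smooth functions of $\delta$, $\varepsilon$ and the $p_i,q_i$. At $\delta=\varepsilon=0$ they equal

$$\hat s_0=v^+,\qquad\hat y_0=y^++\eta e,\qquad\hat s_{N+1}=v^-,\qquad\hat g_i=e,$$

whatever the $p_i,q_i$ are. By (2.2) and (4.1), condition (4.3) is equivalent to

$$\begin{aligned}
p_1&=-K_\varepsilon(\hat s_0,\hat y_0)\hat g_1,\\
p_{i+1}&=-\tau K_\varepsilon(p_i,q_i)\hat g_{i+1}\qquad(1\le i<N),\\
\hat s_{N+1}&=-K_\varepsilon(p_N,q_N)\hat g_{N+1}.
\end{aligned}\tag{4.5}$$

We first solve this system at $\delta=\varepsilon=0$. Put $d^{\rm in}=F(v^+,y^++\eta e)$; for this pair $b=5-\eta$. Positive definiteness gives $e^Td^{\rm in}<0$. In Case 1, (2.3) shows that the first coordinate of $d^{\rm in}$ tends to $4/5$ as $\eta\to0$, for both matrices. In Case 2 it gives

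$$Pd^{\rm in}=\frac{1-\Sigma}{\eta\Sigma}(2,0,1),\qquad\Sigma=\frac{5-\eta}{10}.$$

So we can fix $\eta\le1/400$ such that the first coordinate $\alpha$ of $d^{\rm in}$ is positive. Fix also $\tau<1-\omega$.

Put $h=-v^--\bar e$. Then $e^Th=0$, and $Ph$ is $(2,0,0,0)$ in Case 1 and $(2,0,-1)$ in Case 2. Let $d^{\rm out}=\frac\alpha{10}(5h-\bar e)$. Every $d$ on the segment from $d^{\rm in}$ to $d^{\rm out}$ satisfies

$$d^{(1)}=\alpha,\qquad e^Td<0,\qquad\bar h^Td>0. \tag{4.6}$$

Let $\bar d_1=\bar d_2=d^{\rm in}$, and let $\bar d_2,\dots,\bar d_N=d^{\rm out}$ be equally spaced on this segment. Apply Lemma 2.3(a) and the implicit function theorem along the compact segment. For large $N$ and $2\le i<N$, this gives vectors $q_i$ that steer $\bar d_i$ to $\bar d_{i+1}$, with $\max_i\|q_i+e\|\to0$ as $N\to\infty$.

Set $p_i=\tau^{i-1}\bar d_i$. By Lemma 2.3(b) and homogeneity, a positive multiple $q_N$ of $\frac25\bar h-e$ steers $p_N$ to $v^-$. These vectors solve (4.5) at $\delta=\varepsilon=0$. By (4.6) they satisfy (4.4) once $N$ is large enough, and we fix such an $N$.

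Now keep $p_3,\dots,p_N$ fixed and regard $p_1,p_2,q_2,\dots,q_N$ as the unknowns in (4.5). At the solution just found, the Jacobian is block triangular. Its diagonal blocks are $I$, $I$ and nonzero multiples of the invertible matrices $\partial_yF(p_i,q_i)$, $2\le i\le N$. The implicit function theorem completes the proof. □

Adjoin the triple $(x_*,g_*,f_*)=(0,0,0)$, and put

$$D(j,i)=f_j-f_i-g_i^T(x_j-x_i).$$

**Lemma 4.2.** *One can fix $\delta$, $c>0$ and $\zeta>1$ so that the following statements hold for all small $\varepsilon$.*

*(a) For all distinct indices $i,j$, including $*$,*

$$D(j,i)>c\left(\varepsilon^2\|x_j-x_i\|^2+\|g_j-g_i\|^2\right). \tag{4.7}$$

*(b) For every integer $i$, $\ f_{i+1}-f_i\le\frac12g_i^Ts_i<0$. In cluster $m$, $\ |g_i^Ts_i|=O(\varepsilon^2\rho^{2m})$.*

*(c) Put $\nu_0=\zeta\varepsilon/\|a\|$. For every integer $i$ we have $|x_i^{(1)}|<\nu_0\|x_i\|$, whereas $x=x_i+s_i/\omega$ satisfies $|x^{(1)}|>(1+c)\nu_0\|x\|$.*

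*Proof.* In this proof the constants in $O(\cdot)$ do not depend on $\delta$ or $\varepsilon$. By (4.1), we may assume that an integer index $i$ lies in cluster $0$.

(a) Suppose first that $j$ also lies in cluster $0$. By the definition of the values, $D(j,i)$ is a nonempty sum of products $y_l^Ts_k$, $1\le l,k\le N$, with weights $1$ or $1/2$. By (4.4), for fixed small $\delta$ each product is at least a positive multiple of $\varepsilon^4$. The bracket in (4.7) is $O(\varepsilon^4)$, so this case follows.

Next let $j$ lie in cluster $m\ne0$. Put $t=\rho^m$, $w=S^ma-a$, $W=\|w\|_A$, and

$$\Delta_1=|1-t|\ge\varepsilon^4,\qquad\Delta_2=\|(t\cos m\varphi-1,\ t\sin m\varphi)\|\ge\Delta_1.$$

The case $j=*$ is included by replacing $t$ and $S^m$ with zero. We have $W\ge\Delta_1/\varepsilon$. Moreover $W\ge\Delta_2$ in Case 1, and $W\ge\Delta_2/\varepsilon$ in Case 2.

We claim that $\Delta_1\le8W^2$. This is clear if $\Delta_1\ge\varepsilon^2/2$. Otherwise $|m|\le\varepsilon^{-2}$ and $\Delta_1\le2|m|\varepsilon^4$. Then $\Delta_2\ge|\sin m\varphi|\ge|m|\varphi/2$, so $W\ge|m|\varepsilon^2/2$, which proves the claim. It follows that

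$$\varepsilon^2\le3W,\qquad\varepsilon^2(1+t)\le7W,\qquad\varepsilon^4(1+t)\le3\Delta_1\le24W^2. \tag{4.8}$$

Also $|t\cos m\varphi-1|=\frac12|t^2-1-\Delta_2^2|\le\Delta_1+\Delta_2^2$. Estimating $w$ coordinate by coordinate, we obtain in both cases

$$\varepsilon^3\|T^{-1}w\|\le\varepsilon^4(1+t)+\varepsilon^2W+\Delta_1+W^2\le36W^2. \tag{4.9}$$

Write $x_j-x_i=w+w'$, where $w'=\varepsilon(S^mTo'-To)$ with vectors $o,o'=O(\delta)$. We have $TAT\preceq\varepsilon^2I$ and $\|T^{-1}S^mT\|\le t+W$. With (4.8), these give

$$\|w'\|_A=O(\delta)W,\qquad\varepsilon^3\|T^{-1}w'\|=O(\delta)W^2.$$

Let $z_k=g_k-Ax_k$ and $\psi_k=f_k-\frac12\|x_k\|_A^2$. In cluster $0$ we have $\|Tz_k\|\le(\sqrt2\eta+O(\delta))\varepsilon^3\le2\eta\varepsilon^3$. Also $\psi_1=0$ and $\psi_{k+1}-\psi_k=\frac12(z_k+z_{k+1})^Ts_k=O(\delta\varepsilon^4)$ for $1\le k\le N$. Hence $|\psi_i|+|\psi_j|=O(\delta)W^2$. By (4.9), for small $\delta$,

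$$\begin{aligned}
D(j,i)&=\tfrac12\|w+w'\|_A^2+\psi_j-\psi_i-z_i^T(w+w')\\
&\ge\left(\tfrac12-72\eta-O(\delta)\right)W^2\ge\tfrac14W^2.
\end{aligned}$$

The bracket in (4.7) is $O(W^2)$, because $\varepsilon^2I\preceq A\preceq I$ and $\|z_i\|+\|z_j\|\le2\eta\varepsilon^2(1+t)$.

Finally, if $i=*$, take $j$ in cluster $0$. Then $D(j,*)=f_j\sim\frac12\varepsilon^{-2}$, and the bracket is $O(\varepsilon^{-2})$.

(b) We have $g_i^Ts_i=\varepsilon^2\hat g_i^T\hat s_i$. For fixed small $\delta$, the last factor is negative and bounded away from $0$ and $-\infty$. This follows from (4.4) with $l=1$ and from $e^Tv^-=-1$. By (a), $f_{i+1}-f_i\le g_i^Ts_i+y_i^Ts_i$, and $y_i^Ts_i=O(\varepsilon^4)$.

(c) Take $\zeta=1+\delta\alpha/(1-\tau)$. As $(\delta,\varepsilon)\to0$, (4.4) gives

$$\zeta-\frac{x_i^{(1)}}\varepsilon=\frac{\delta\alpha\tau^{i-1}}{1-\tau}+o(\delta)\quad(i\le N+1),\qquad\frac{s_i^{(1)}}{\omega\varepsilon}=\frac{\delta\alpha\tau^{i-1}}\omega+o(\delta)\quad(i\le N).$$

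The first quantity is positive, and the second exceeds it because $\omega<1-\tau$. For $i=N+1$, the first coordinate of $(x_i+s_i/\omega)/\varepsilon$ tends to $1-2/\omega<-1$. All the points concerned have norm $\|a\|(1+O(\varepsilon^3))$. The assertion follows by fixing $\delta$ small and decreasing $c$ if necessary. □

From here on, all constants depend only on $\omega$. It remains to enter the orbit from a steepest descent step and to fit a function to it.

**Lemma 4.3.** *For all small $\varepsilon$ there are $\bar\gamma>0$ and triples $(\tilde x_k,\tilde g_k,\tilde f_k)$, $k=0,1$, with the following properties.*

*(a) $\tilde x_1=\tilde x_0-\bar\gamma\tilde g_0$ and $x_2=\tilde x_1-H(\tilde x_1-\tilde x_0,\tilde g_1-\tilde g_0)\tilde g_1$. On each of these two steps, the value decreases by exactly half of the linear prediction. Moreover, $H(x_2-\tilde x_1,g_2-\tilde g_1)=H(s_1,y_1)$.*

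*(b) The numbers $\|\tilde x_k\|$, $\|\tilde g_k\|^2$ and $\tilde f_k$ are $O(\varepsilon^{-2})$. Consider the two new triples, those with integer index at least $2$, and $*$. For every ordered pair of distinct triples among these that involves a new one, $D$ is at least a positive multiple of $\varepsilon^{-2}$.*

*Proof.* Let $\Lambda\ge1$ be a constant to be fixed; the implied constants below do not depend on it. Put

$$w_1=-\Lambda\varepsilon^{-3}s_1,\qquad\tilde g_1=g_2-\Lambda\varepsilon^{-3}y_1=g_2+\Lambda\eta\varepsilon^{-1}e,\qquad E=w_1^T\tilde g_1.$$

By (4.4), $\|w_1\|\asymp\Lambda\varepsilon^{-2}$, $\|\tilde g_1\|\asymp\Lambda\varepsilon^{-1}$ and $E\asymp\Lambda^2\varepsilon^{-2}$. Let $\theta$, $\gamma_\pm$ and $H'=H(w_1,\tilde g_1)$ refer to this pair. Then $\cos\theta=O(\varepsilon)$, and

$$\vartheta:=\frac{\gamma_++\gamma_-}{\gamma_+-\gamma_-}\in[1,2],\qquad\bar\gamma:=\frac{\gamma_++\gamma_-}2=\frac{\|w_1\|^2}E\asymp\varepsilon^{-2}.$$

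Decompose $w_1=w_++w_-$ as in Lemma 2.1, and define

$$s=\vartheta(w_--w_+),\qquad w_0=w_1-s,\qquad\tilde g_0=H'^{-1}w_0,$$

$$\tilde x_k=x_2+w_k,\qquad\tilde f_k=f_2+\tfrac12w_k^T\tilde g_k.$$

Since $\bar\gamma(\vartheta\pm1)=\vartheta\gamma_\pm$, we have $s=-\bar\gamma\tilde g_0$. The pair $(s,\tilde g_1-\tilde g_0)$ is $\vartheta$ times the image of $(w_1,\tilde g_1)$ under the reflection that reverses $w_+$. This reflection commutes with $H'$. By (2.2) the pair generates $H'$ again, and $H'\tilde g_1=w_1$.

Lemma 2.1 gives $\tilde g_0^Ts=-\vartheta^2E$ and $w_0^T\tilde g_0=(1+\vartheta^2)E$. So the two decreases are $\vartheta^2E/2$ and $E/2$, as asserted. The pair $(x_2-\tilde x_1,g_2-\tilde g_1)$ is a positive multiple of $(s_1,y_1)$. This proves (a).

Between the two new triples, $D=\vartheta^2E/2$ in either order. For $j\ge2$ or $j=*$, we have $\|x_j\|+f_j=O(\varepsilon^{-2})$ and $\|g_j\|=O(1)$. Also $e^T(x_j-x_2)\le O(\varepsilon)$, because $e^Ta>0$ and $e^T(S^ma-a)\le0$ for $m\ge0$. Since $\|\tilde g_0\|=\|s\|/\bar\gamma=O(\Lambda)$, both $\tilde g_k^T(x_j-x_2)$ and $g_j^T(\tilde x_k-x_j)$ are at most $O(\Lambda\varepsilon^{-2})$. Hence, between a new triple and triple $j$, in either order,

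$$D\ge\tfrac12w_k^T\tilde g_k-O(\Lambda\varepsilon^{-2})\ge\tfrac12E-O(\Lambda\varepsilon^{-2}).$$

Fixing $\Lambda$ large proves (b). □

**Theorem 4.4.** *For every $\omega\in(0,1)$ there is a constant $C\ge2$ with the following property. Let $H$ be $H^I$ or $H^B$ with $n\ge4$, or $H^D$ with $n\ge3$. For every $\kappa\ge C$ and every integer $\bar k\ge2$, there are a function $f\in C^\infty(R^n)$ satisfying Assumption 3.1 and a point $x_0$ such that, for every $\beta_1\in(0,1/2]$, method (1.2) with backtracking gives*

$$f(x_k)-f^*\ge C^{-1}(1-C\kappa^{-2})^k(f(x_0)-f^*)>0\qquad(0\le k\le\bar k). \tag{4.10}$$

*Moreover, $\lambda_k\le C/\kappa$ for $2\le k<\bar k$.*

*Proof.* Replace the triples with indices $0$ and $1$ by those of Lemma 4.3, and retain only the indices $0,\dots,\bar k$ and $*$.

*The wall.* Fix an even convex $C^\infty$ function $\chi$ that vanishes exactly on $[-1,1]$, with $|\chi'|\le1$ and $\chi''$ bounded. For $0<\varsigma\le1$ put

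$$\nu(x)=\nu_0(\|x\|^2+\varsigma^2)^{1/2},\qquad t=x^{(1)}/\nu(x),\qquad\Omega(x)=\nu(x)^2\chi(t).$$

If $\iota$ denotes the first coordinate vector, then

$$\begin{aligned}
\nabla^2\Omega={}&\chi''(\iota-t\nabla\nu)(\iota-t\nabla\nu)^T+\chi'(\iota\nabla\nu^T+\nabla\nu\,\iota^T)\\
&+2(\chi-t\chi')\nabla\nu\nabla\nu^T+(2\chi-t\chi')\,\nu\nabla^2\nu.
\end{aligned}$$

Here $\chi(t)\le|t|\le1/\nu_0$, $\|\nabla\nu\|\le\nu_0$, $\|\nu\nabla^2\nu\|\le\nu_0^2$ and $\nu_0=O(\varepsilon^3)$. Therefore

$$-O(\varepsilon^3)I\preceq\nabla^2\Omega\preceq O(1)I. \tag{4.11}$$

By Lemma 4.2(c), $\Omega$ vanishes near $x_2,\dots,x_{\bar k}$, and it also vanishes near $0$. Choose $\varsigma$ small, depending on $\bar k$. Then for $2\le i<\bar k$ in cluster $m$, the same lemma gives $\Omega(x_i+s_i/\omega)\ge\frac12\chi(1+c)\varepsilon^2\rho^{2m}$. By Lemma 4.2(b), there is thus a constant $B$ such that

$$B\,\Omega(x_i+s_i/\omega)>|g_i^Ts_i|/\omega\qquad(2\le i<\bar k). \tag{4.12}$$

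*Interpolation.* Subtract the values and gradients of $B\Omega$ from the data. Only the triples $0$ and $1$ change, by $O(\varepsilon^{-1})$ in value and $O(\varepsilon)$ in gradient. So the affected $D(j,i)$ change by $O(\varepsilon^{-1})$. By Lemmas 4.2(a) and 4.3(b), the modified data satisfy (4.7) for all pairs, with some constant $c_0\in(0,1]$ in place of $c$.

Put $\mu=c_0\varepsilon^2$ and $L=2/c_0$. Subtract also the values and gradients of $\frac\mu2\|x\|^2$, and call the result $(x_i,g_i',f_i')$. Then

$$f_j'-f_i'-g_i'^T(x_j-x_i)>\frac1{2L}\|g_j'-g_i'\|^2\qquad(i\ne j). \tag{4.13}$$

Define

$$\ell_i(z)=f_i'+g_i'^T(z-x_i)+\frac{\|g_i'\|^2}{2L},\qquad\Phi(x)=\min_z\Big\{\max_i\ell_i(z)+\frac L2\|x-z\|^2\Big\}.$$

As a Moreau envelope, $\Phi$ is convex with $L$-Lipschitz gradient. By (4.13), $\ell_j$ is the unique maximizing function near $x_j-g_j'/L$. Hence $\Phi(x)=f_j'+g_j'^T(x-x_j)$ near $x_j$. Convolution with an even mollifier of small support preserves these properties, so we may take $\Phi\in C^\infty$. Let

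$$\bar f=\Phi+\frac\mu2\|\cdot\|^2+B\Omega,\qquad f=\bar\gamma\bar f.$$

Then $\bar f(x_i)=f_i$ and $\nabla\bar f(x_i)=g_i$ for all retained indices. By (4.11), $\frac\mu2I\preceq\nabla^2\bar f\preceq O(1)I$ for small $\varepsilon$. Thus $f$ has condition number at most $C_1\varepsilon^{-2}$ for a constant $C_1$, and $f^*=f(0)=0$.

*The run of the method.* Multiplying the objective by $\bar\gamma$ multiplies $d_0$ by $\bar\gamma$. It changes neither the directions computed from (1.2) for $k\ge1$ nor the test (1.3) at a given trial point. By Lemma 4.3(a), the first two unit steps are accepted and reach $x_2$ with the matrix required by (4.3).

Suppose the method has reached $x_i$, where $2\le i<\bar k$. By (4.3), $d_i=s_i/\lambda_i$, and $\lambda_i$ in (4.2) is a power of $\omega$. The convexity of $\bar f-B\Omega$ and (4.12) give $f(x_i+s_i/\omega)>f(x_i)$. By convexity, every longer trial step also increases $f$. So all trials before $\lambda_i$ are rejected, and $\lambda_i$ is accepted by Lemma 4.2(b). By induction, the method follows the orbit.

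*The rate.* The value $f_0$ is $O(\varepsilon^{-2})$, and $f_k$ is at least a positive multiple of $\varepsilon^{-2}(1-\varepsilon^4)^{2k}$. Given a large $\kappa$, let $\varepsilon^2$ be the smallest power of $\omega$ with $C_1\varepsilon^{-2}\le\kappa$. Then $\varepsilon^2<C_1/(\omega\kappa)$, which gives (4.10) and the bound on $\lambda_k$.

In higher dimensions, add $M_1/2$ times the squared norm of the extra variables and start them at zero. They remain zero throughout. □

Combining Theorems 3.2 and 4.4 gives the exact order of the cost.

**Corollary 4.5.** *Fix $\omega$ and $\beta_1$, and let $H$, $n$ and $C$ be as in Theorem 4.4. For large $\kappa$ and $0<\mathrm{tol}\le C^{-2}$, consider reducing $f-f^*$ by the factor $\mathrm{tol}$ under Assumption 3.1. In the worst case, method (1.2) with backtracking takes $\Theta(\kappa^2\log(1/\mathrm{tol}))$ iterations. Not counting the first line search, it takes $\Theta(\kappa^2\log\kappa\,\log(1/\mathrm{tol}))$ function evaluations.*

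## 5 Conclusion

The convergence theorem of Leong and Hassan survives the replacement of the Wolfe search by backtracking, with $r=1-\omega\beta_1\kappa^{-2}$ from the second iteration on. For $n\ge4$, the exponent $2$ cannot be lowered for either optimally scaled SR1 matrix or for scaled memoryless BFGS. Hence no better order can follow from the properties of these matrices together with a decrease estimate that backtracking also satisfies.

The slow steps of the example violate the Wolfe curvature condition, so the lower bound does not apply to Wolfe searches. We have not optimized the constant $C$. The exact order under backtracking is not settled here for $n=2$, or for $H^I$ and $H^B$ when $n=3$.

## References

[1] L. Armijo, Minimization of functions having Lipschitz continuous first partial derivatives, *Pacific J. Math.* 16 (1966) 1–3.

[2] A. Asl and M.L. Overton, Analysis of limited-memory BFGS on a class of nonsmooth convex functions, *IMA J. Numer. Anal.* 41 (2021) 1–27.

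[3] Y.-H. Dai, Convergence properties of the BFGS algorithm, *SIAM J. Optim.* 13 (2002) 693–701.

[4] S. Das Gupta, R.M. Freund, X.A. Sun and A. Taylor, Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses, arXiv:2301.01530.

[5] R. Diao, Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants, arXiv:2609.09686.

[6] L. Ding, Q. Jin, J. Yang and B. Zhou, On the complexity of BFGS method for smooth convex optimization without strong convexity, arXiv:2608.16009.

[7] B. Goujaud, A. Taylor and A. Dieuleveut, Provable non-accelerations of the heavy-ball method, arXiv:2307.11291.

[8] W.J. Leong and M.A. Hassan, Positive-definite memoryless symmetric rank one method for large-scale unconstrained optimization, *Pac. J. Optim.* 7 (2011) 29–41.

[9] D.C. Liu and J. Nocedal, On the limited memory BFGS method for large scale optimization, *Math. Program.* 45 (1989) 503–528.

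[10] W.F. Mascarenhas, The divergence of the BFGS and Gauss Newton methods, *Math. Program.* 147 (2014) 253–276.

[11] A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[12] S.S. Oren and E. Spedicato, Optimal conditioning of self-scaling variable metric algorithms, *Math. Program.* 10 (1976) 70–90.

[13] M.R. Osborne and L. Sun, A new approach to symmetric rank-one updating, *IMA J. Numer. Anal.* 19 (1999) 497–507.

[14] M.J.D. Powell, Nonconvex minimization calculations and the conjugate gradient method, in *Numerical Analysis*, Lecture Notes in Math. 1066, Springer, Berlin, 1984, pp. 122–141.

[15] A.B. Taylor, J.M. Hendrickx and F. Glineur, Smooth strongly convex interpolation and exact worst-case performance of first-order methods, *Math. Program.* 161 (2017) 307–345.

[16] H. Wolkowicz, Measures for symmetric rank-one updates, *Math. Oper. Res.* 19 (1994) 815–830.

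[17] S. Yang and Y.-X. Yuan, The sharp worst-case asymptotic rate of the Barzilai–Borwein method in $\mathbb R^d$ and Hilbert spaces, arXiv:2608.07839.
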